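# On the Linear Convergence Rate of PRP-Based Projection Methods for Monotone Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhou and Li [Pac. J. Optim., 14 (2018) 723–737] stated that a class of projection methods for Lipschitz monotone equations converges Q-linearly whenever every element of the generalized Jacobian at the solution is nonsingular. Their proof uses local strong monotonicity, which does not follow from that hypothesis. We show that the statement itself is false for the MPRP-based method, and we give a short proof of a corrected theorem. Under the original hypothesis, the MPRP-based and TPRP-based methods converge R-linearly. They converge Q-linearly if, in addition, the function is strongly monotone near the solution or the initial trial stepsize is at most $1/(4L)$, where $L$ is the Lipschitz constant. These results and global convergence rest on three scalar inequalities and the arithmetic–geometric mean inequality.

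**Key words:** *monotone equations; line search; Q-linear convergence; R-linear convergence; counterexample*

**Mathematics Subject Classification:** *90C30, 65K05*

## 1 Introduction

This paper concerns derivative-free methods for monotone equations. Solodov and Svaiter [7] showed that projecting onto a separating hyperplane makes a Newton type method globally convergent. Li and Li [6] combined this projection with spectral gradient (SG) directions and with the modified Polak–Ribière–Polyak directions of [8] (MPRP) and [1] (TPRP). Zhou and Li [9] supplied a new line search. Their main result [9, Theorem 3.9] asserts Q-linear convergence of the MPRP-based method when the function is Lipschitz continuous and all elements of its generalized Jacobian at the solution are nonsingular.

That result depends on [9, Lemma 3.7], which infers local strong monotonicity from nonsingularity. A rotation of the plane through a right angle shows that the inference is invalid. We prove that the gap cannot be closed: **Theorem 3.9 of [9] is false as stated.** We therefore prove a corrected version, Theorem 3.6. It gives Q-linear convergence in the whole setting used by the proof in [9], namely local strong monotonicity, and R-linear convergence under the hypothesis stated there.

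The difficulty lies in the ratio of the length of the search direction to that of the residual. Recent analyses assume that this ratio is bounded, as in Jin, Wang and Deng [4], or enforce a bound by rescaling, as in Kimiaei, Shabani and Breuß [5]. We leave the methods unchanged and multiply the successive growth factors of the ratio. The product telescopes, so the steps are long on average. This replaces the contradiction argument, the case distinction and the repeated stepsize estimates of [9]. The underlying observation, that short steps reset a PRP direction, is classical; see Gilbert and Nocedal [3].

Section 2 recalls the methods. Section 3 contains the complete convergence proof. Section 4, which that proof does not use, gives the counterexample, and Section 5 concludes.

## 2 Algorithm and Line Search

We seek a solution of $F(x)=0$ under the following standing assumption.

**Assumption 2.1.** The function $F:\mathbb R^n\to\mathbb R^n$ has a zero, is Lipschitz continuous with constant $L>0$, and is monotone: $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$.

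Write $F_k:=F(x_k)$, $s_k:=x_{k+1}-x_k$ and $y_k:=F_{k+1}-F_k$.

**Algorithm 2.2** ([9]). Fix $x_0\in\mathbb R^n$, $\beta>0$ and $\rho,\sigma\in(0,1)$. Repeat the following for $k=0,1,\dots$

*Step 1.* Form a direction $d_k$.

*Step 2.* Let $\alpha_k$ be the largest $\alpha\in\{\beta,\beta\rho,\beta\rho^2,\dots\}$ with
$$-\langle F(x_k+\alpha d_k),d_k\rangle\ge\sigma\|F(x_k+\alpha d_k)\|\,\|F_k\|. \tag{2.1}$$

*Step 3.* With $z_k:=x_k+\alpha_kd_k$ and $u_k:=F(z_k)/\|F(z_k)\|$, put
$$x_{k+1}:=x_k-\langle u_k,x_k-z_k\rangle u_k. \tag{2.2}$$

The algorithm stops if $x_k$ or $z_k$ is a solution, so we consider only infinite sequences. Both PRP-based methods start with $d_0:=-F_0$. The MPRP-based method continues with
$$d_{k+1}:=-F_{k+1}+\frac{\langle F_{k+1},y_k\rangle d_k-\langle F_{k+1},d_k\rangle y_k}{\|F_k\|^2}, \tag{2.3}$$
and the TPRP-based method with
$$d_{k+1}:=-F_{k+1}+\frac{\langle F_{k+1},y_k\rangle}{\|F_k\|^2}\Big(I-\frac{F_{k+1}F_{k+1}^T}{\|F_{k+1}\|^2}\Big)d_k. \tag{2.4}$$
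In both cases $d_k+F_k$ is orthogonal to $F_k$, that is,
$$\langle F_k,d_k\rangle=-\|F_k\|^2. \tag{2.5}$$
The SG-like method is treated in Remark 3.8.

## 3 Global and Linear Convergence

In this section $\{x_k\}$ is generated by the MPRP-based or the TPRP-based method. We measure the direction and the step against the residual:
$$\gamma_k:=\frac{\|d_k\|}{\|F_k\|},\qquad q_k:=\frac{\|s_k\|}{\|F_k\|}.$$
Then $\gamma_0=1$, and $\gamma_k\ge1$ by (2.5). Set
$$c:=\sigma\min\Big\{\beta,\frac{\rho(1-\sigma)}{2L}\Big\},\qquad \kappa:=\frac1{c^{-2}+8L^2}.$$
The first inequality below is due to Solodov and Svaiter [7]. The other two are scale-free forms of estimates in [9].

**Lemma 3.1.** *For every solution $\bar x$ and every $k$,*
$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-q_k^2\|F_k\|^2, \tag{3.1}$$
$$q_k\ge c/\gamma_k^2, \tag{3.2}$$
$$\gamma_{k+1}^2\le1+4L^2q_k^2\gamma_k^2. \tag{3.3}$$

*Proof.* By (2.1) and (2.2), $s_k=-\|s_k\|u_k$ and
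$$\sigma\alpha_k\|F_k\|\le\langle u_k,x_k-z_k\rangle=\|s_k\|\le\alpha_k\|d_k\|. \tag{3.4}$$
Monotonicity gives $\langle u_k,z_k-\bar x\rangle\ge0$, hence $\langle u_k,x_k-\bar x\rangle\ge\|s_k\|$. Expanding $\|x_k-\bar x+s_k\|^2$ yields (3.1).

By (2.5) and Lipschitz continuity, the left side of (2.1) minus the right side is at least
$$\|F_k\|^2-L\alpha\|d_k\|^2-\sigma(\|F_k\|+L\alpha\|d_k\|)\|F_k\|\ge(1-\sigma-2L\alpha\gamma_k^2)\|F_k\|^2.$$
So the line search terminates with $\alpha_k\ge\min\{\beta,\rho(1-\sigma)/(2L\gamma_k^2)\}$, and (3.4) gives (3.2).

The last term in (2.3) or (2.4) is orthogonal to $F_{k+1}$. Since $\|y_k\|\le L\|s_k\|$, its norm is at most $2Lq_k\gamma_k\|F_{k+1}\|$. This gives (3.3). □

The next lemma is the key step.

**Lemma 3.2.** *For every $K\ge1$, we have $\sum_{k<K}q_k^2\ge\kappa K$.*

*Proof.* By (3.3) and (3.2),
$$\frac{\gamma_{k+1}^2}{\gamma_k^2}\le\frac{q_k}{c}+4L^2q_k^2\le\frac12+\frac{q_k^2}{2\kappa}.$$
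The left sides for $0\le k<K$ have product $\gamma_K^2\ge1$, so their arithmetic mean is at least $1$. □

**Theorem 3.3.** *Under Assumption 2.1, $\{x_k\}$ converges to a solution. Moreover, for every solution $\bar x$ and every $K\ge1$,*
$$\min_{k<K}\|F_k\|^2\le\frac{\|x_0-\bar x\|^2}{\kappa K}.$$

*Proof.* Sum (3.1) and apply Lemma 3.2 to obtain the bound. By (3.1) the sequence is bounded, so one of its cluster points is a solution. The distance to that point decreases by (3.1), and hence tends to zero. □

We now turn to the rate, under the hypothesis of [9]. Here $\partial F$ is Clarke's generalized Jacobian.

**Assumption 3.4.** $F(x^*)=0$ and every $V\in\partial F(x^*)$ is nonsingular.

**Lemma 3.5.** *Under Assumptions 2.1 and 3.4, $x_k\to x^*$, and there is $m>0$ such that $\|F_k\|\ge m\|x_k-x^*\|$ for all $k$.*

*Proof.* The map $\partial F$ is upper semicontinuous with compact convex values, and $F(x)-F(y)\in\operatorname{co}\partial F([x,y])(x-y)$ [2, Propositions 2.6.2 and 2.6.5]. So for each $\epsilon>0$, all $x,y$ sufficiently near $x^*$ satisfy
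$$\|F(x)-F(y)-V(x-y)\|\le\epsilon\|x-y\|\quad\text{for some }V\in\partial F(x^*). \tag{3.5}$$
By compactness we can choose $\epsilon$ with $\|Vv\|\ge2\epsilon\|v\|$ for all $V\in\partial F(x^*)$ and all $v$. Then $\|F(x)\|\ge\epsilon\|x-x^*\|$ near $x^*$, so $x^*$ is an isolated solution.

The solution set equals $\{\bar x:\langle F(x),x-\bar x\rangle\ge0\text{ for all }x\}$ and is therefore convex. Thus $x^*$ is the only solution, and $x_k\to x^*$. Take $m\le\epsilon$ small enough to cover the finitely many early iterates. □

**Theorem 3.6.** *Let Assumptions 2.1 and 3.4 hold, and let $\{x_k\}$ be generated by the MPRP-based or the TPRP-based method. Then*
$$\|x_K-x^*\|\le e^{-\kappa m^2K/2}\|x_0-x^*\|\quad\text{for all }K. \tag{3.6}$$
*Suppose in addition that one of the following holds:*

*(i) there is $\mu>0$ with $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$ near $x^*$;*

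*(ii) $\beta\le1/(4L)$.*

*Then there is $r\in(0,1)$ such that $\|x_{k+1}-x^*\|\le r\|x_k-x^*\|$ for all $k$.*

*Proof.* By (3.1) and Lemma 3.5,
$$\|x_{k+1}-x^*\|^2\le(1-m^2q_k^2)\|x_k-x^*\|^2. \tag{3.7}$$
Lemma 3.2 and $1-t\le e^{-t}$ now give (3.6). By (3.7) and (3.2), Q-linear convergence follows once $\{\gamma_k\}$ is bounded.

Assume (i). By (3.4), the point $p_k:=x_k+\|s_k\|d_k/\|d_k\|$ lies on the segment $[x_k,z_k]$. Monotonicity and (2.1) give $\langle F(p_k),d_k\rangle\le\langle F(z_k),d_k\rangle\le0$. Since $x_k$ and $p_k$ tend to $x^*$, for large $k$ we have
$$\mu\|s_k\|\|d_k\|\le\langle F(p_k)-F_k,d_k\rangle\le\|F_k\|^2.$$
Thus $q_k\gamma_k\le1/\mu$, and (3.3) gives $\gamma_{k+1}^2\le1+4L^2/\mu^2$.

Assume (ii). By (3.4), $q_k\le\beta\gamma_k$, so (3.3) gives $\gamma_{k+1}^2\le1+\gamma_k^4/4$. By induction, $\gamma_k^2\le2$. □

**Remark 3.7.** The estimate in case (i) adapts [9, Lemma 3.8]. We make it at $p_k$ because $z_k$ is not yet known to be near $x^*$. By (3.5) and compactness, (i) holds if $\langle Vv,v\rangle>0$ for all $V\in\partial F(x^*)$ and $v\ne0$. Monotonicity gives $\langle Vv,v\rangle\ge0$, so Assumption 3.4 implies (i) when these matrices are symmetric.

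**Remark 3.8.** The SG-like method takes $d_k=-\lambda_kF_k$ with $\sigma<\lambda_{\min}\le\lambda_k\le\lambda_{\max}$. Relations (3.1) and (3.4) hold as before, and (2.1) holds whenever $L\alpha\lambda_k(\lambda_k+\sigma)\le\lambda_k-\sigma$. Hence $\inf_kq_k>0$, and (3.1) gives $F_k\to0$. Convergence and (3.7) follow as above. This method therefore converges Q-linearly under Assumptions 2.1 and 3.4 alone, as asserted in [9].

## 4 A Counterexample

We show that the additional hypothesis in Theorem 3.6 cannot simply be omitted.

**Theorem 4.1.** *There are a function $F:\mathbb R^2\to\mathbb R^2$ satisfying Assumptions 2.1 and 3.4 with $x^*=0$, a number $\beta>0$ and a point $x_0$ for which the MPRP-based method with $\rho=\sigma=1/2$ generates an infinite sequence with*
$$\limsup_{k\to\infty}\frac{\|x_{k+1}\|}{\|x_k\|}=1.$$

The iterates will alternate between two sectors on which $F(x)\perp x$. This makes $\gamma_k$ grow, and a large $\gamma_k$ permits a very short step. We select $x_0$ by nested intervals, as in the usual construction of an orbit with a prescribed itinerary.

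### The function

Identify $\mathbb R^2$ with $\mathbb C$. Let $a:=10^{-4}$, and let $\eta\in(0,a/2]$ be a parameter to be fixed last. Define
$$F(Re^{i\theta}):=Re^{i\theta}\big(h(\theta)^2+ig(\theta)\big),\qquad R\ge0,$$
where $g$ and $h$ are the following continuous $2\pi$-periodic functions.

- On $[-\pi/2,\pi/6]$, put $h(\theta):=\sqrt\eta\,\max\{1-|\theta|/a,0\}$. Put $g(-\pi/2):=-10^5-1$, $g(-a):=-10^5$ and $g(\theta):=\theta/a$ for $0\le\theta\le\pi/6$. Interpolate $g$ linearly on $[-\pi/2,-a]$ and $[-a,0]$.
- On $[\pi/6,3\pi/2]$, put $h(\theta):=C\sin\big(\tfrac34(\theta-\tfrac\pi6)\big)$ and continue $g$ by $g'=1+h'^2-h^2$. The integral of $g'$ over this interval is $4\pi/3-7\pi C^2/24$. We can thus fix $C>0$, independent of $\eta$, so that $g(3\pi/2)=g(-\pi/2)$.

On every smooth piece, $g'+h^2-h'^2\ge1/2$. The zeros of $h$ lie in $[-\pi/2,\pi/6]$ modulo $2\pi$, so no two are antipodal. Also $g\ne0$ at each of them.

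**Lemma 4.2.** *$F$ satisfies Assumptions 2.1 and 3.4 with $x^*=0$ and with $L$ independent of $\eta$.*

*Proof.* The function $F$ is continuous and piecewise smooth. Its Jacobian $V_\theta$ depends only on the angle and is bounded uniformly in $\eta$. At the finitely many break angles we admit both one-sided Jacobians. For $v=e^{i\theta}(v_1+iv_2)$, differentiation gives
$$\langle V_\theta v,v\rangle=(hv_1+h'v_2)^2+(g'+h^2-h'^2)v_2^2\ge0. \tag{4.1}$$
Hence $F$ is monotone.

Every $V\in\partial F(0)$ is a convex combination, with positive weights, of matrices $V_{\theta_j}$. Suppose $Vv=0$ with $v\ne0$. By (4.1), each $e^{i\theta_j}$ is parallel to $v$ and $h(\theta_j)=0$. So all $\theta_j$ equal one angle $\theta$ modulo $2\pi$. Differentiating along that ray gives $Vv=ig(\theta)v\ne0$, a contradiction. □

If $x_k\ne0$ has angle $\theta_k$ with $h(\theta_k)=0$, then $F_k=ig(\theta_k)x_k$, and (2.5) shows that
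$$d_k=-\big(M_k+ig(\theta_k)\big)x_k\quad\text{with }M_k\in\mathbb R.$$
In the plane, $\langle v,y\rangle d-\langle v,d\rangle y=-i\operatorname{Im}(\bar dy)\,v$. So whenever $h(\theta_{k+1})=0$, formula (2.3) becomes
$$M_{k+1}=-g(\theta_{k+1})\operatorname{Im}(\bar d_ky_k)/|F_k|^2. \tag{4.2}$$

### Three moves

The function $h$ vanishes on the windows
$$W_-:=[-\tfrac\pi2+50a,-\tfrac\pi6],\qquad W_0:=[2a,16a]\subset W_+:=[2a,20a].$$
A *move* starts at an angle $\theta$ in its source window and aims at an angle $\psi$ between $\psi_1$ and $\psi_2$. We use the following moves, where $\delta>0$ is small.

| Move | Source | Target | $\psi_1$ | $\psi_2$ | $\Gamma$ |
|---|---|---|---|---|---|
| A | $W_+$ | $W_-$ | $-\pi/2+100a$ | $-\pi/4$ | $10^6$ |
| B | $W_-$ | $W_0$ | $3a$ | $15a$ | $4\cdot10^{-5}$ |
| C$_\delta$ | $W_0$ | $W_+$ | $(1+\delta/2)\theta$ | $(1+4\delta)\theta$ | $\delta$ |

In each move, $\psi$ is interior to the target window. The turn $\varphi:=\psi-\theta$ satisfies $0<|\varphi|<\pi/2$ and has the same sign $\varepsilon\in\{\pm1\}$ as $\psi$. Put $w:=g(\psi)/g(\theta)$ and $G:=w^2\cos^2\varphi-w$. Then
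$$G<\Gamma\ \text{ at }\psi=\psi_1,\qquad G>3\Gamma\ \text{ at }\psi=\psi_2. \tag{4.3}$$
This is checked as follows.

- In A, $5000\le-w\le50001$. Also $\cos^2\varphi\le10^{-4}$ at $\psi_1$, and $\cos^2\varphi\ge0.4$ at $\psi_2$.
- In B, $|w|\le G\le|w|+w^2$. Also $|w|\le3\cdot10^{-5}$ at $\psi_1$, and $|w|\ge15/(10^5+1)$ at $\psi_2$.
- In C$_\delta$, $w=\psi/\theta$ and $G=w-1+O(\delta^2)$.

By compactness, all these strict inequalities hold with a uniform margin for each fixed move.

**Lemma 4.3.** *Fix a move whose bounds $\psi_1,\psi_2$ depend continuously on a parameter in a compact interval. Let $z\ne0$ also depend continuously on this parameter, with a continuous argument that takes both values $\pm a$. Then on some compact subinterval,*
$$F(z)/|F(z)|=e^{i(\psi-\varepsilon\pi/2)},$$
*where $\psi$ stays between $\psi_1$ and $\psi_2$, equals $\psi_1$ at one endpoint, and equals $\psi_2$ at the other.*

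*Proof.* A continuous argument of $F(z)$ is $\arg z+\arg(h^2+ig)$, with the last term in $[-\pi/2,\pi/2]$. It equals $\pm(a+\pi/2)$ when $\arg z=\pm a$. Define $\psi:=\arg F(z)+\varepsilon\pi/2$. The continuous function $(\psi-\psi_1)/(\psi_2-\psi_1)$ takes values below $0$ and above $1$. So it crosses $[0,1]$ on some subinterval without leaving it. □

Take $\rho=\sigma=1/2$, $\beta:=1/\eta-1$ and $x_0:=e^{i\tau}$. We say that a compact interval of parameters $\tau$ has *type* $(k,W,N)$ if, on this interval:

- the algorithm reaches a point $x_k\ne0$ with $\theta_k\in W$;
- $x_k$ and $d_k$ are continuous in $\tau$;
- the range of $M_k$ contains $[N,3N]$.

We call $N$ the *level*.

**Lemma 4.4.** *Fix a move with source $W$ and target $W'$. If $N$ exceeds a threshold independent of $k$ and $\eta$, then every interval of type $(k,W,N)$ contains one of type $(k+1,W',N')$ with $N'\ge\Gamma N$. On this subinterval,*
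$$|x_{k+1}|/|x_k|=\cos\varphi+O(1/N).$$
*Here and in the proof, the implied constants depend only on the move.*

*Proof.* Drop the index $k$ and put $T:=10^6$. Choose a trial stepsize $\alpha=\beta2^{-j}$, $j\ge0$, with $3N/2\le1/\alpha\le3N$. For $N\ge2T$ we can pass to a subinterval on which $t:=1/\alpha-M$ has range $[0,T]$. There $M\ge N$ and
$$z:=x+\alpha d=\alpha\big(t-ig(\theta)\big)x\ne0,\qquad |z|=O(|x|/N).$$
Consider $\arg z=\theta+\arg(t-ig(\theta))$. For $\theta\in W_+$, it is below $-a$ when $t=0$ and above $a$ when $t=T$. For $\theta\in W_-$, it is above $a$ when $t=0$ and below $-a$ when $t=T$. Pass to the subinterval given by Lemma 4.3. On it, $u:=F(z)/|F(z)|$ is orthogonal to $e^{i\psi}$, and $\langle u,x\rangle=|x||\sin\varphi|$.

We claim that $\alpha_k=\alpha$ for large $N$. The stepsize $\alpha$ satisfies (2.1), since
$$-\langle u,d\rangle\ge\big(M|\sin\varphi|-|g(\theta)|\big)|x|\ge\tfrac12|F(x)|.$$
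On the other hand, $h(\theta+\pi)$ is bounded away from zero independently of $\eta$, so
$$\langle F(x+2\alpha d),\alpha d\rangle=\langle F(2z-x),z-x\rangle=\big(h(\theta+\pi)^2+O(1/N)\big)|x|^2>0.$$
By monotonicity, every trial stepsize of at least $2\alpha$ is rejected. This proves the claim.

Hence $x_{k+1}$ and $d_{k+1}$ are continuous in $\tau$, and (2.2) gives
$$\xi:=x_{k+1}/x=e^{i\varphi}\cos\varphi+O(1/N).$$
For large $N$ it follows that $x_{k+1}\ne0$ and $\theta_{k+1}=\psi+O(1/N)\in W'$. Put $\tilde w:=g(\theta_{k+1})/g(\theta)=w+O(1/N)$. Then $y_k=ig(\theta)(\tilde w\xi-1)x$, and (4.2) yields
$$M_{k+1}=M(\tilde w^2\operatorname{Re}\xi-\tilde w)+g(\theta)\tilde w^2\operatorname{Im}\xi=G/\alpha+O(1).$$
By (4.3), for large $N$ this is below $\Gamma/\alpha$ at one endpoint and above $3\Gamma/\alpha$ at the other. Take $N':=\Gamma/\alpha$. □

**Lemma 4.5.** *For all sufficiently small $\eta$, there is an interval of type $(1,W_-,10^7/\eta)$.*

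*Proof.* For $|\tau|\le\eta^2$ we have $F_0=\eta+O(\eta^2)$ and
$$z:=x_0-\beta F_0=e^{i\tau}\big(1-\beta h(\tau)^2-i\beta g(\tau)\big),\qquad 1-\beta h(\tau)^2=\eta+O(\eta^2).$$
Thus $z\ne0$ and $|z|=O(\eta)$. At $\tau=\pm\eta^2$ we have $\pm\beta g(\tau)\ge2\eta$, so $\arg z$ takes both values $\pm a$ on the interval.

Apply Lemma 4.3 with the bounds of move A. On the resulting subinterval, $F(z)$ has argument in $[0,\pi/4]$ and $F_0$ has argument $O(\eta)$. Since $\cos(\pi/4)>1/2$, the stepsize $\beta$ is accepted, and $x_1=e^{i\psi}\cos\psi+O(\eta)$. Hence $\theta_1\in W_-$. Formula (4.2) with $d_0=-F_0$ gives
$$M_1=g(\theta_1)^2\operatorname{Re}(x_1/F_0)=\big(g(\psi)^2\cos^2\psi+O(\eta)\big)/\eta.$$
This is below $10^7/\eta$ at $\psi_1$ and above $3\cdot10^7/\eta$ at $\psi_2$. □

*Proof of Theorem 4.1.* Let $N_*$ exceed the thresholds of moves A and B. Fix $\eta$ so small that Lemma 4.5, followed by move B, gives an interval with window $W_0$ and level at least $N_*$.

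Starting from window $W_0$ or $W_+$ and a level at least $N_*$, the pair of moves A, B leads to $W_0$ and multiplies the level by at least $40$. Given a small $\delta>0$, repeat this pair until the level is so large that move C$_\delta$ applies, leaves a level at least $N_*$, and gives $|x_{k+1}|/|x_k|\ge1-\delta$. The last requirement can be met because $|\varphi|\le64a\delta$ in that move. Now repeat the procedure with $\delta/2,\delta/4,\dots$

The resulting compact intervals are nested, so they have a common point $\tau$. The sequence started at $e^{i\tau}$ is infinite and satisfies $\limsup|x_{k+1}|/|x_k|\ge1$. Equality follows from (3.1). □

## 5 Conclusions

For Lipschitz monotone equations, one averaging argument gives global convergence of the MPRP-based and TPRP-based methods. It also gives R-linear convergence when all elements of the generalized Jacobian at the solution are nonsingular. The rate is then Q-linear under local strong monotonicity or when $\beta\le1/(4L)$. For the MPRP-based method, nonsingularity alone does not ensure a Q-linear rate. Our counterexample is not differentiable at the solution and uses a specially chosen initial point. It makes no assertion about smooth functions, typical initial points or the TPRP-based method.
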